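# An exact frequency-domain criterion for stability and synchronization of linear systems on nuclear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a necessary and sufficient condition for the smooth trajectories of a network of identical linear time-invariant systems to synchronize. The systems are solvable equations on a nuclear Fréchet space, the natural setting for partial differential equations on compact domains and for delay equations. Neither well-posedness nor the input-resilience hypothesis of Xia and Scardovi is assumed. The main step is to prove that the Kreiss matrix theorem, which fails in Hilbert space, holds in every nuclear Fréchet space. The same method shows that a stable system of this class is input-resilient exactly when its transfer function is tempered. We apply the results to wave equations with delayed coupling and to equations with incommensurate delays.

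## 1. Introduction

For a network of identical finite-dimensional systems
$$\dot x_j=Ax_j+BCu_j,\qquad u_j=\sum_{i=1}^n w_{ji}(x_i-x_j),$$
synchronization is decided by the stability of $A+\lambda BC$ at the eigenvalues $\lambda$ of the coupling matrix [2]. Networks of parabolic equations are studied in [3]. Xia and Scardovi [1] extended the eigenvalue criterion to relations between smooth signals with values in Fréchet spaces. They assume *input-resilience*: if a closed loop is stable, then vanishing inputs must produce vanishing outputs. They verify this for parabolic and retarded equations, where compactness of the evolution makes stability exponential.

Weakly damped waves and neutral delay equations behave differently, because their characteristic roots can approach the imaginary axis. The position of the roots then does not decide stability, and the eigenvalues of the coupling do not decide synchronization. In this paper we find the condition that does.

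We consider equations $\Delta x=\Theta u$, where $\Delta$ and $\Theta$ are arbitrary continuous time-invariant operators on smooth signals. We make two assumptions. The signals $x$ and $u$ take values in nuclear Fréchet spaces, such as $\mathbb C^m$ or $C^\infty(\Omega)$. The equation $\Delta x=f$ has some smooth solution for every smooth $f$. Let $\Delta(s)$ and $\Theta(s)$ be the symbols, and call a family of operators *tempered* if it obeys a Paley–Wiener bound on the right half-plane (Definition 2.4). We prove the following.

- The system is stable if and only if it has no undamped mode, $\Delta(s)$ is invertible for $\operatorname{Re}s>0$, and $(\operatorname{Re}s)\Delta(s)^{-1}$ is tempered (Theorem 3.1).
- A stable system is input-resilient if and only if $\Delta(s)^{-1}\Theta(s)$ is tempered (Theorem 3.2).
- If the closed loops are also solvable, a network synchronizes if and only if finitely many conditions of the first kind hold for a single agent (Theorem 3.4).

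As in [1], all of these statements concern smooth trajectories.

The first result is an infinite-dimensional Kreiss matrix theorem. The classical theorem [4, 5, 6] states that an $N\times N$ matrix with $\|(s-A)^{-1}\|\le K/\operatorname{Re}s$ satisfies $\|e^{At}\|\le eKN$. The dependence on $N$ cannot be removed [7, 8]. We prove that, for a generator on a Hilbert space with the same resolvent bound,
$$\sup_{t\ge0}\|e^{At}S\|\le C_0K^2\|S\|_1 \tag{1.1}$$
for every trace class operator $S$ commuting with the semigroup. Here $C_0$ is an absolute constant, and no Schatten norm of exponent greater than one can replace the trace norm. On a nuclear space the topology itself supplies the trace class operator.

To our knowledge, the previous general results under the Kreiss condition give only growth rates. In Hilbert space the growth is at most linear and can reach $t^\gamma$ for any $\gamma<1$ [9]; Arnold [10] recently obtained a polynomial gap below linear growth. In Banach space, smooth orbits grow at most linearly [11]. The known characterizations of boundedness use all powers of the resolvent or integrals of it along lines [12, 13], and the standard spectral theorems on asymptotic stability assume boundedness [14, Chapter 5]. Closest in spirit is the work of Nevanlinna [15], who combined resolvent conditions with the growth of the resolvent as a meromorphic function.

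The second result extends the comparison of peak and $H^\infty$ gains, known for finite-dimensional systems [16] and related to nuclearity of the Hankel operator in [17]. In Banach spaces, a stable system with a bounded transfer function need not have an integrable impulse response [18, Example 2.2 and Remark 2.3].

Our proofs borrow two classical ideas: Weyl's determinant argument for singular values [19], and the decomposition by time scales used in Peller's description of trace class Hankel operators [20].

Section 2 fixes the framework, and Section 3 states the criteria and derives their consequences for networks. Section 4 proves (1.1) and its nuclear version. Section 5 completes the proofs of the criteria. Sections 6 and 7 treat wave equations and delay equations. The standard facts that we use are listed in the Appendix.

## 2. Notation and Preliminaries

The letters $U,X,Z$ denote complex Fréchet spaces, and *seminorm* means continuous seminorm. The Banach space obtained by completing $X/\operatorname{Ker}p$ is $X_p$. We write $\mathbb C_{>0}$ and $\mathbb C_{\ge0}$ for the open and closed right half-planes, and $\mathbb S$ for the strip $0<\operatorname{Re}s\le1$. The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$. Inner products are linear in the first argument.

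Let $\mathcal E(X)=C^\infty_{\rm loc}(\mathbb R_{\ge0},X)$. Every seminorm on $\mathcal E(X)$ is dominated by one of the form
$$\|x\|_{p,N}=\max\{p(\partial^kx(t)) : k\le N,\ 0\le t\le N\},$$
where $\partial$ is the time derivative. We set $\sigma_tx=x(\cdot+t)$ and $e_s(t)=e^{st}$. The Laplace transform $\hat x(s)=\int e^{-st}x(t)\,dt$ is taken over the domain of $x$, which is $\mathbb R_{\ge0}$ or $\mathbb R$.

### 2.1. Input-output relations

The following terminology is from [1]. A *relation* is a translation-invariant subspace $\mathcal P\subseteq\mathcal E(U)\times\mathcal E(X)$. A signal *vanishes* if it tends to zero as $t\to\infty$, and it *vanishes smoothly* if all its derivatives do as well.

**Definition 2.1.** A relation $\mathcal P$ is

- *well-defined* if every input $u$ belongs to some pair $(u,x)\in\mathcal P$;
- *stable* if $x$ vanishes whenever $(0,x)\in\mathcal P$;
- *smoothly VIVO* if $x$ vanishes smoothly whenever $(u,x)\in\mathcal P$ and $u$ vanishes smoothly;
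- *input-resilient* if it is well-defined and is either unstable or smoothly VIVO.

Suppose $U=X$ and $L\in\mathbb C^{n\times n}$. The network $\operatorname{Close}(\mathcal P^{\oplus n},L)$ consists of the pairs $(u,x)$ with $(u_j+\sum_iL_{ji}x_i,\,x_j)\in\mathcal P$ for all $j$. For $n=1$ we write $\operatorname{Close}(\mathcal P,\lambda)$. The network *synchronizes* if all differences $x_i-x_j$ vanish whenever $u=0$.

### 2.2. Equations and their symbols

**Definition 2.2.** An *LTI operator* is a continuous linear map $\Delta:\mathcal E(X)\to\mathcal E(Z)$ that commutes with every $\sigma_t$. It is *solvable* if it is surjective. Given a second LTI operator $\Theta:\mathcal E(U)\to\mathcal E(Z)$, the equation
$$\Delta x=\Theta u \tag{2.1}$$
defines the relation consisting of its solutions $(u,x)$.

Solvability involves no initial condition. Since difference quotients converge in $\mathcal E(X)$, LTI operators commute with $\partial$, and closed translation-invariant subspaces are invariant under $\partial$. By continuity, for every seminorm $q$ there are $p,N$ with
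$$q((\Delta x)(t))\le\|\sigma_tx\|_{p,N}. \tag{2.2}$$
The formula $(\Delta x)(t)=(\Delta\sigma_tx)(0)$ extends $\Delta$ to smooth functions on $\mathbb R$. The *symbol* $\Delta(s):X\to Z$ is defined by $\Delta(e_sv)=e_s\Delta(s)v$. For each $v$, the function $\Delta(s)v$ is entire.

**Example 2.3.** A linear partial differential equation with smooth time-independent coefficients on a compact manifold with boundary has the form (2.1), with the boundary conditions included as components of $\Delta$ and $\Theta$. For the boundary-coupled heat equation of [1], take $U=X=C^\infty([0,1])$, $Z=X\times\mathbb C^2$ and
$$\Delta x=(\partial_tx-\partial_r^2x,\ \partial_rx|_{r=0},\ \partial_rx|_{r=1}),\qquad\Theta u=(0,0,u|_{r=0}).$$
Equations with bounded delays are included by advancing time by the largest delay.

**Definition 2.4.** A family of linear maps $F(s):Z\to X$, $s\in\mathbb C_{>0}$, is *tempered* if for every seminorm $p$ there are a seminorm $q$ and an integer $N$ such that
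$$p(F(s)z)\le(1+|s|)^Ne^{N\operatorname{Re}s}q(z)\qquad\forall s\in\mathbb C_{>0},\ z\in Z.$$
The operator $\Delta$ satisfies the *Kreiss condition* if $\Delta(s)$ is bijective for every $s\in\mathbb C_{>0}$ and $(\operatorname{Re}s)\Delta(s)^{-1}$ is tempered.

Sums and compositions of tempered families are tempered. The estimate may lose any finite number of derivatives in space and in time.

## 3. Stability and synchronization analysis

We begin with two results on a single system, which are proved in Section 5. By (N2) in the Appendix, $\operatorname{Ker}\Delta$ is nuclear whenever $X$ is.

**Theorem 3.1 (Stability criterion).** *Let $\Delta$ be an LTI operator whose kernel is nuclear.*

*(a) The Kreiss condition holds if and only if $\Delta$ is solvable and every $x\in\operatorname{Ker}\Delta$ is bounded on $\mathbb R_{\ge0}$.*

*(b) The operator $\Delta$ is solvable and (2.1) is stable if and only if the Kreiss condition holds and $\Delta(i\omega)$ is injective for every $\omega\in\mathbb R$.*

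**Theorem 3.2 (Input-resilience criterion).** *Let $U$ and $X$ be nuclear and let $\Delta$ be solvable. The relation (2.1) is smoothly VIVO if and only if it is stable and its transfer function $G(s)=\Delta(s)^{-1}\Theta(s)$ is tempered.*

For the rest of this section, $\mathcal P$ is defined by (2.1) with $U=X$. Then $\operatorname{Close}(\mathcal P,\lambda)$ is defined by $\Delta_\lambda x=\Theta u$, where
$$\Delta_\lambda=\Delta-\lambda\Theta,\qquad G_\lambda(s)=\Delta_\lambda(s)^{-1}\Theta(s).$$

**Definition 3.3.** Condition $\mathrm K(\lambda,\nu)$ holds if $\Delta_\lambda(s)$ is injective on $\mathbb C_{\ge0}$, bijective on $\mathbb C_{>0}$, and the families
$$(\operatorname{Re}s)\,G_\lambda(s)^j\Delta_\lambda(s)^{-1},\qquad j=0,\dots,\nu-1,$$
are tempered.

When $\mathbf 1_n=(1,\dots,1)$ is an eigenvector of $L$, we denote by $\tilde L$ the induced map on $\mathbb C^n/\mathbb C\mathbf 1_n$.

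**Theorem 3.4 (Synchronization criterion).** *Let $X$ be nuclear, and let $\Delta_\lambda$ be solvable for every $\lambda\in\operatorname{Spec}(L)$.*

*(a) The network $\operatorname{Close}(\mathcal P^{\oplus n},L)$ is stable if and only if $\mathrm K(\lambda,\nu)$ holds for every Jordan block of $L$, where $\lambda$ is its eigenvalue and $\nu$ its size.*

*(b) If $L\mathbf 1_n=\lambda_1\mathbf 1_n$, the network synchronizes if and only if $\mathrm K(\lambda,\nu)$ holds for every Jordan block of $\tilde L$.*

*In both statements, sufficiency does not require the solvability assumption.*

*Proof.* Proof of (a). As in [1], a constant change of basis puts $L$ in Jordan form. With zero input, a block gives the equations
$$\Delta_\lambda x_j-\Theta x_{j+1}=0\quad(j<\nu),\qquad\Delta_\lambda x_\nu=0.$$
Their left-hand sides define an LTI operator on $\mathcal E(X^\nu)$. If $\Delta_\lambda$ is solvable, so is this operator, by back substitution. Its symbol is triangular, and is injective or bijective exactly when $\Delta_\lambda(s)$ is. The $j$th superdiagonal of the inverse has entries $G_\lambda(s)^j\Delta_\lambda(s)^{-1}$. Now apply Theorem 3.1(b).

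Proof of (b). Let $\pi$ be the quotient map onto $\mathbb C^n/\mathbb C\mathbf 1_n$. If $x$ is a zero-input trajectory, then $\pi x$ is a zero-input trajectory of the network with coupling $\tilde L$, and $x$ synchronizes exactly when $\pi x$ vanishes. Conversely, every zero-input trajectory of the reduced network has the form $\pi x$, because the missing coordinate only has to solve an equation $\Delta_{\lambda_1}y=f$. Apply (a) to $\tilde L$. ∎

**Remark 3.5.** If $\operatorname{Close}(\mathcal P,\lambda)$ is stable and input-resilient, then $G_\lambda$ is tempered by Theorem 3.2. The conditions with $j\ge1$ then follow from the one with $j=0$. Within the present class of systems, this recovers the criterion of [1].

When the agents communicate through finitely many channels, the estimates need only be checked at finitely many gains. Let
$$\Sigma=\{\lambda\in\mathbb C:\Delta_\lambda(s)\text{ is injective for all }s\in\mathbb C_{\ge0}\}.$$
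Every gain at which the closed loop is stable belongs to $\Sigma$.

**Corollary 3.6.** *Let $X$ be nuclear and let $\Theta(s)$ have rank at most $m$ for all $s\in\mathbb C_{>0}$. Suppose that $\Delta_\mu$ is solvable and $\operatorname{Close}(\mathcal P,\mu)$ is stable for $m+1$ distinct gains $\mu_0,\dots,\mu_m$. Then every network with $\operatorname{Spec}(\tilde L)$ in the interior of $\Sigma$ synchronizes.*

*Proof.* Fix $s\in\mathbb C_{>0}$ and factor $G_{\mu_0}(s)=BC$ through $\mathbb C^m$. With $z=\lambda-\mu_0$, we have $\Delta_\lambda(s)=\Delta_{\mu_0}(s)(1-zBC)$. The polynomial $d(\lambda)=\det(1-zCB)$ has degree at most $m$, and its roots lie outside $\Sigma$. Away from these roots,
$$\Delta_\lambda(s)^{-1}=\big(1+zB(1-zCB)^{-1}C\big)\Delta_{\mu_0}(s)^{-1}.$$
Hence $d(\lambda)\Delta_\lambda(s)^{-1}$ is a polynomial in $\lambda$ of degree at most $m$. If $\ell_i$ are the Lagrange polynomials for the nodes $\mu_i$, then
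$$\Delta_\lambda(s)^{-1}=\sum_{i=0}^m\ell_i(\lambda)\frac{d(\mu_i)}{d(\lambda)}\Delta_{\mu_i}(s)^{-1},\qquad\left|\frac{d(\mu_i)}{d(\lambda)}\right|\le\left(1+\frac{|\lambda-\mu_i|}{\operatorname{dist}(\lambda,\mathbb C\setminus\Sigma)}\right)^m.$$
The scalar coefficients are thus bounded independently of $s$, locally in the interior of $\Sigma$. By Cauchy's estimates, so are their derivatives in $\lambda$. Each $\Delta_{\mu_i}$ satisfies the Kreiss condition by Theorem 3.1. Since $\partial_\lambda^j\Delta_\lambda(s)^{-1}=j!\,G_\lambda(s)^j\Delta_\lambda(s)^{-1}$, condition $\mathrm K(\lambda,\nu)$ holds for every $\nu$. ∎

## 4. Relations defined by semigroups

This section contains the estimate behind both criteria. We apply it first to semigroups on Hilbert spaces, and then to the translation semigroup on a nuclear space of trajectories.

### 4.1. A trace norm estimate

**Lemma 4.1.** *Let $S:H_1\to H_2$ be a trace class operator between Hilbert spaces. Let $a_j\in H_1$ and $b_j\in H_2$ have norm at most one, where $j$ ranges over a countable totally ordered set. Then $\Gamma_{ij}=\langle Sa_j,b_i\rangle$ satisfies*
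$$\sum_j|\Gamma_{jj}|\le2\|S\|_1+2\sum_{j<i}|\Gamma_{ij}|.$$

No orthogonality or Bessel property of the vectors is assumed.

*Proof.* It suffices to treat finitely many indices. Let $E$ be the strictly lower triangular part of $\Gamma$, and let $\delta_j$ be the standard basis vectors. Set
$$\tilde S=S\oplus(-E),\qquad\tilde a_j=(a_j,\delta_j),\qquad\tilde b_j=(b_j,\delta_j).$$
The matrix $\langle\tilde S\tilde a_j,\tilde b_i\rangle=\Gamma_{ij}-E_{ij}$ is triangular. For any set $J$ of $k$ indices, its principal minor therefore gives
$$\prod_{j\in J}|\Gamma_{jj}|=\Big|\Big\langle(\wedge^k\tilde S)\bigwedge_{j\in J}\tilde a_j,\ \bigwedge_{j\in J}\tilde b_j\Big\rangle\Big|\le2^k\prod_{l=1}^ks_l(\tilde S).$$
Here $s_l$ are the singular values, and we used Hadamard's inequality and (T1). Choose $J$ to contain the $k$ largest values of $|\Gamma_{jj}|$. By (T1) again, $\sum_j|\Gamma_{jj}|\le2\|\tilde S\|_1$. Finally, $\|\tilde S\|_1=\|S\|_1+\|E\|_1$ and $\|E\|_1\le\sum_{i,j}|E_{ij}|$. ∎

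**Proposition 4.2.** *There is an absolute constant $C_0$ with the following property. Let $h\in C^1_{\rm loc}(\mathbb R_{\ge0})$ be such that $h$ and $\dot h$ are $O(e^{\epsilon t})$ for every $\epsilon>0$. Suppose that*
$$\int_0^\infty\!\!\int_0^\infty e^{-st-s't'}h(t+t')\,dt\,dt'=\langle Sa(s),b(s')\rangle\qquad\forall s,s'\in\mathbb C_{>0}, \tag{4.1}$$
*where $S:H_1\to H_2$ is trace class, $a$ and $b$ are weakly continuous, and $\|b(s)\|\le1/\operatorname{Re}s$.*

*(a) If $\|a(s)\|\le1/\operatorname{Re}s$, then $\sup_t|h(t)|\le C_0\|S\|_1$.*

*(b) If $\|a(s)\|\le1$, then $\int_0^\infty|h(t)|\,dt\le C_0\|S\|_1$.*

*Proof.* Replacing $h,a,b$ by $e^{-\epsilon t}h$, $a(\cdot+\epsilon)$, $b(\cdot+\epsilon)$ preserves the hypotheses. We may therefore assume that $h$ and $\dot h$ decay exponentially, and let $\epsilon\to0$ at the end. All implied constants below are absolute.

*Step 1: localization in time.* Let $\mathcal Fg(\omega)=\int e^{-i\omega t}g(t)\,dt$ and $\|g\|_W=\frac1{2\pi}\int|\mathcal Fg|$. This norm is submultiplicative, is invariant under dilation, and dominates $\sup|g|$. On functions supported in a fixed bounded interval, it is dominated by the $C^1$ norm.

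Fix a smooth function $\psi$ that is positive on $(1,2)$ and zero elsewhere, normalized by $\|e^t\psi\|_W=1$. Then
$$\psi(t)=\int\rho(\omega)e^{-(1+i\omega)t}\,d\omega\qquad\text{with}\quad\int|\rho|=1. \tag{4.2}$$
The convolution $\Psi=\psi*\psi$ is positive exactly on $(2,4)$. Fix also $\chi\in C_c^\infty(\mathbb R_{>0})$ equal to one on $[1,4]$. For $\tau>0$ set
$$h_\tau(t)=h(\tau t),\qquad V(\tau)=\|h_\tau\Psi\|_W,\qquad V^*(\tau)=\|h_\tau\chi\|_W.$$
By exponential decay, $V$ and $V^*$ are continuous, bounded and integrable. Since $|h(3\tau)|\lesssim V(\tau)$, it suffices to estimate $\sup V$ in case (a) and $\int V$ in case (b).

Cover the support of $\chi$ by finitely many intervals $(2c_l,4c_l)$. Then $\chi=\beta\sum_l\Psi(\cdot/c_l)$ for some $\beta\in C_c^\infty$, so that $V^*(\tau)\le\|\beta\|_W\sum_lV(c_l\tau)$. Hence
$$\sup V^*\lesssim\sup V,\qquad\int_0^\infty V^*\lesssim\int_0^\infty V. \tag{4.3}$$

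*Step 2: testing on wave packets.* For $\tau>0$ and $\eta\in\mathbb R$, define the weak integrals
$$a_{\tau,\eta}=\frac1\tau\int\rho(\omega)\,a\Big(\frac{1+i\omega+i\eta}\tau\Big)d\omega,\qquad b_{\tau,\eta}=\frac1\tau\int\overline{\rho(\omega)}\,b\Big(\frac{1+i\omega+i\eta}\tau\Big)d\omega.$$
We have $\|b_{\tau,\eta}\|\le1$. We also have $\|a_{\tau,\eta}\|\le1$ in case (a), and $\|\tau a_{\tau,\eta}\|\le1$ in case (b). By (4.1) and (4.2),
$$\Gamma(\tau',\eta';\tau,\eta):=\langle Sa_{\tau,\eta},b_{\tau',\eta'}\rangle=\iint h(\tau t+\tau't')\,\psi(t)\psi(t')\,e^{-i\eta t-i\eta't'}\,dt\,dt'.$$
In particular,
$$\Gamma(\tau,\eta;\tau,\eta)=\mathcal F(h_\tau\Psi)(\eta). \tag{4.4}$$
Suppose $\kappa=\tau/\tau'\le1$. Then $\kappa t+t'\in[1,4]$ on the support of the integrand, so $h_{\tau'}$ may be replaced by $h_{\tau'}\chi$. Fourier inversion gives
$$\Gamma(\tau',\eta';\tau,\eta)=\frac1{2\pi}\int\mathcal F(h_{\tau'}\chi)(\omega)\,\mathcal F\psi(\eta-\kappa\omega)\,\mathcal F\psi(\eta'-\omega)\,d\omega.$$

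Let $\Lambda=\eta_0+M\mathbb Z$ with $M\ge2$. Since $|\mathcal F\psi(\omega)|\lesssim(1+\omega^2)^{-1}$, the sum $\sum_{\eta\in\Lambda}|\mathcal F\psi(\eta-\omega)|$ is $\lesssim1$ uniformly in $\omega$. It is $\lesssim M^{-2}$ if a point of $\Lambda$ nearest to $\omega$ is omitted. Of two distinct points, at least one is not the omitted point. Therefore
$$\sum_{\eta,\eta'\in\Lambda}|\Gamma(\tau',\eta';\tau,\eta)|\lesssim V^*(\tau')\qquad(\tau\le\tau'), \tag{4.5}$$
$$\sum_{\eta,\eta'\in\Lambda,\ \eta\ne\eta'}|\Gamma(\tau,\eta';\tau,\eta)|\lesssim M^{-2}V^*(\tau). \tag{4.6}$$

*Step 3: proof of (a).* Fix $\tau$, and apply Lemma 4.1 to the vectors $a_{\tau,\eta}$ and $b_{\tau,\eta}$, $\eta\in\Lambda$. By (4.4) and (4.6),
$$\sum_{\eta\in\Lambda}|\mathcal F(h_\tau\Psi)(\eta)|\lesssim\|S\|_1+M^{-2}V^*(\tau).$$
Integrating over $\eta_0\in[0,M]$ and using (4.3), we obtain
$$\sup V\lesssim M\|S\|_1+M^{-1}\sup V.$$
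For a sufficiently large absolute constant $M$, the last term is absorbed by the left-hand side.

*Step 4: proof of (b).* Let $\mathcal T=\{\tau_0M^{2k}:k\in\mathbb Z\}$, and order $\mathcal T\times\Lambda$ lexicographically. Apply Lemma 4.1 to the vectors $\tau a_{\tau,\eta}$ and $b_{\tau,\eta}$. The entries below the diagonal are of the form $\tau\Gamma(\tau',\eta';\tau,\eta)$ with $\tau\le\tau'$.

Fix $\tau'$. By (4.6), the entries with $\tau=\tau'$ contribute $\lesssim M^{-2}\tau'V^*(\tau')$. By (4.5), so do those with $\tau<\tau'$, because these values of $\tau$ sum to at most $2M^{-2}\tau'$. Thus
$$\sum_{\tau\in\mathcal T}\tau\sum_{\eta\in\Lambda}|\mathcal F(h_\tau\Psi)(\eta)|\lesssim\|S\|_1+M^{-2}\sum_{\tau\in\mathcal T}\tau V^*(\tau).$$
Integrate over $[0,M]\times[1,M^2]$ with respect to $d\eta_0\,d\tau_0/\tau_0$. By (4.3),
$$\int_0^\infty V\lesssim M\log M\,\|S\|_1+M^{-1}\int_0^\infty V.$$
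The last term is again absorbed when $M$ is large. ∎

### 4.2. Semigroups on Hilbert spaces

**Theorem 4.3.** *Let $A$ generate a strongly continuous semigroup on a Hilbert space, with $\|(s-A)^{-1}\|\le K/\operatorname{Re}s$ on $\mathbb C_{>0}$. Then (1.1) holds for every trace class operator $S$ commuting with the semigroup. In particular, if $(1-A)^{-\alpha}$ is trace class, every orbit starting in $\operatorname{Dom}((1-A)^\alpha)$ is bounded.*

*Proof.* By the Gearhart–Prüss theorem [14, Theorem 5.2.1], $\|e^{At}\|=O(e^{\epsilon t})$ for every $\epsilon>0$. Take unit vectors $x\in\operatorname{Dom}(A)$ and $y$, and set $h(t)=K^{-2}\langle Se^{At}x,y\rangle$. Since $S$ commutes with the semigroup, (4.1) holds with
$$a(s)=K^{-1}(s-A)^{-1}x,\qquad b(s)=K^{-1}((s-A)^{-1})^*y.$$
Apply Proposition 4.2(a) and the density of $\operatorname{Dom}(A)$. ∎

The next example shows that compactness cannot replace nuclearity. The use of power weights comes from [7, 8, 9].

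**Example 4.4.** Fix $0<\beta<1$. The weight $w(\vartheta)=|\tan(\vartheta/2)|^\beta$ on the circle satisfies the $A_2$ condition, so the projections onto intervals of frequencies are uniformly bounded on $L^2(w)$ [21]. By summation by parts, the norm of a Fourier multiplier is $\lesssim$ its supremum plus its total variation.

Let $A_N=\partial_\vartheta$ on the span of $e^{ik\vartheta}$, $0\le k<N$, in $L^2(w)$. Then $\|A_N\|\lesssim N$ and $\|(s-A_N)^{-1}\|\lesssim1/\operatorname{Re}s$, uniformly in $N$. The function $f_N=\sum_{0\le k<N}e^{ik\vartheta}$ satisfies $\|f_N\|^2\lesssim N^{1-\beta}$ and $\|f_N(\cdot+\pi)\|^2\gtrsim N^{1+\beta}$. Hence $\|e^{\pi A_N}\|\gtrsim N^\beta$. Taking $S=\mathrm{id}$ shows that (1.1) fails for the Schatten norm of any exponent greater than $1/\beta$.

Now let $N_k=2^k$ and
$$A=\bigoplus_{k\ge1}\Big(ik+\frac{A_{N_k}-1}{N_k}\Big).$$
This operator generates a group, has compact resolvent, satisfies the Kreiss bound, and has no spectrum in $\mathbb C_{\ge0}$. The vector with components $N_k^{-\beta/2}f_{N_k}/\|f_{N_k}\|$ lies in the domain of every power of $A$. Its orbit has norm $\gtrsim N_k^{\beta/2}$ at time $\pi N_k$. Thus Theorem 3.1 is false without nuclearity.

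### 4.3. Translation semigroups on nuclear spaces

**Theorem 4.5.** *Let $\mathcal B\subseteq\mathcal E(X)$ be a closed, translation-invariant, nuclear subspace. Assume that every $x\in\mathcal B$ grows at most polynomially in each seminorm, and that $(\operatorname{Re}s)\hat x(s)$ is bounded on $\mathbb S$.*

*(a) Every $x\in\mathcal B$ is bounded.*

*(b) If $\mathcal B$ contains no nonzero function $e_{i\omega}v$ with $\omega\in\mathbb R$, then every $x\in\mathcal B$ vanishes.*

*(c) If $x\in\mathcal B$ and $\widehat{\partial^kx}$ is bounded on $\mathbb S$ for every $k\ge0$, then $\int_0^\infty P(\sigma_tx)\,dt<\infty$ for every seminorm $P$ on $\mathcal B$.*

*Proof.* All derivatives of $x\in\mathcal B$ lie in $\mathcal B$, so $t\mapsto\sigma_tx$ is a smooth curve of polynomial growth in $\mathcal B$. Define
$$R(s)x=\int_0^\infty e^{-st}\sigma_tx\,dt,\qquad s\in\mathbb C_{>0}. \tag{4.7}$$
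By the Banach–Steinhaus theorem, $R(s)$ is a continuous operator on $\mathcal B$. It commutes with $\partial$, satisfies $(s-\partial)R(s)=\mathrm{id}$, and is given by
$$(R(s)x)(t)=e^{st}\Big(\hat x(s)-\int_0^te^{-s\tau}x(\tau)\,d\tau\Big). \tag{4.8}$$
Applying (4.8) to the derivatives of $x$ shows that $(\operatorname{Re}s)R(s)x$ is bounded in $\mathcal B$ for $s\in\mathbb S$. For $\operatorname{Re}s\ge1$, the same follows from (4.7). Hence the family $\{(\operatorname{Re}s)R(s)\}$ is equicontinuous.

Fix a seminorm $P$. By (N1), there are Hilbertian seminorms $q\le r$ on $\mathcal B$ such that $P(R(s)y)\le q(y)/\operatorname{Re}s$ and the canonical map $S:\mathcal B_r\to\mathcal B_q$ is trace class. Let $\phi$ be a linear functional with $|\phi|\le P$. Then $\phi\circ R(s)$ is represented by a vector $b(s)\in\mathcal B_q$ of norm at most $1/\operatorname{Re}s$, which depends weakly continuously on $s$. Let $a(s)$ be the class of $R(s)x$ in $\mathcal B_r$.

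For $h(t)=\phi(\sigma_tx)$, both sides of (4.1) equal $\phi(R(s')R(s)x)$. Proposition 4.2 yields
$$\sup_t|\phi(\sigma_tx)|\le C_0\|S\|_1\sup_s\,(\operatorname{Re}s)\,r(R(s)x), \tag{4.9}$$
$$\int_0^\infty|\phi(\sigma_tx)|\,dt\le C_0\|S\|_1\sup_s\,r(R(s)x), \tag{4.10}$$
uniformly over all $\phi$ with $|\phi|\le P$.

Proof of (a). By (4.9) and the Hahn–Banach theorem, the orbit $\{\sigma_tx\}$ is bounded in $\mathcal B$.

Proof of (b). By (N3), this orbit is relatively compact. Let $\ell$ be a continuous functional on $X$. By (a) and Banach–Steinhaus, the map $y\mapsto\ell\circ y$ is continuous from $\mathcal B$ to the bounded functions with the supremum norm. The translates of $\ell\circ x$ are thus relatively compact. By (T2), $\ell\circ x$ is the sum of an almost periodic function $h_1$ and a vanishing function.

The Fourier–Bohr coefficient of $h_1$ at $\omega$ is $\lim_{\xi\downarrow0}\ell(y_\xi(0))$, where $y_\xi=\xi R(\xi+i\omega)x$. The family $y_\xi$ is bounded, hence relatively compact, and
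$$(i\omega-\partial)y_\xi=\xi(x-y_\xi)\to0.$$
Every limit point has the form $e_{i\omega}v$, and is therefore zero. So $h_1=0$, and $x(t)\to0$ weakly. Since $x$ has relatively compact range, $x$ vanishes.

Proof of (c). By (4.7) and (4.8), the family $R(s)x$ is bounded in $\mathcal B$ for $s\in\mathbb C_{>0}$. Applying (N4) to $\mathcal B\to\mathcal B_P$ gives $P\le\sum_kc_k|\phi_k|$, where $\sum c_k<\infty$ and all $|\phi_k|$ are dominated by one seminorm $P'$. Apply (4.10) with $P'$ in place of $P$, and sum over $k$. ∎

## 5. Relations defined by general equations

We now pass from the symbol to the trajectories. No evolution operator is assumed to exist, so we first construct an inverse of $\Delta$.

### 5.1. Inversion of the equation

Let $\mathcal D_+(X)$ be the space of smooth $x:\mathbb R\to X$ such that, for each seminorm $p$, we have $p(x(t))=0$ for all sufficiently negative $t$. Let $\mathcal D(X)$ be the subspace on which this holds for all large $|t|$. The thresholds may depend on $p$. By (2.2), LTI operators preserve both classes.

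For $f\in\mathcal D(Z)$, the transform $\hat f$ is entire. If $q(f(t))=0$ for $t\le c$, integration by parts gives, for every $k$,
$$q(\hat f(s))\lesssim(1+|s|)^{-k}e^{-c\operatorname{Re}s}\qquad\text{on }\mathbb C_{\ge0}. \tag{5.1}$$
For $x\in\mathcal D(X)$ we have $\int_{\mathbb R}e^{-st}\sigma_tx\,dt=e_s\hat x(s)$, and hence $\widehat{\Delta x}(s)=\Delta(s)\hat x(s)$.

Fix a smooth function $\zeta$ equal to one on $\mathbb R_{\le0}$ and to zero on $\mathbb R_{\ge1}$. Write $\zeta_k=\zeta(\cdot-k)$.

**Lemma 5.1.** *If $\Delta$ satisfies the Kreiss condition, then $\Delta:\mathcal D_+(X)\to\mathcal D_+(Z)$ is bijective. Its inverse $\mathcal J$ has the following properties.*

*(a) For every $p$ there are $q,N$ such that, if $q(f(t))=0$ for $t\le c$, then $p(\mathcal Jf(t))=0$ for $t\le c-N$.*

*(b) If $f\in\mathcal D(Z)$, then for every $\xi>0$,*
$$\mathcal Jf(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\xi}e^{st}\Delta(s)^{-1}\hat f(s)\,ds. \tag{5.2}$$
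*This function grows at most linearly, and its transform on $\mathbb C_{>0}$ is $\Delta(s)^{-1}\hat f(s)$.*

*Proof.* The family $F(s)=\Delta(s)^{-1}$ is locally equicontinuous. Together with the identity
$$F(s)-F(s')=F(s)\big(\Delta(s')-\Delta(s)\big)F(s'),$$
this shows that $F(s)\hat f(s)$ is holomorphic.

For $f\in\mathcal D(Z)$, define $\mathcal Jf$ by (5.2). By (5.1), the integral converges with all its time derivatives and is independent of $\xi$. Fourier inversion gives $\Delta\mathcal Jf=f$, and also $\mathcal J\Delta x=x$ for $x\in\mathcal D(X)$. With $q,N$ from the Kreiss condition and $c$ as in (5.1),
$$p(\mathcal Jf(t))\lesssim\xi^{-1}e^{\xi(t-c+N)}\qquad\text{uniformly in }\xi>0,\ t\in\mathbb R.$$
Letting $\xi\to\infty$ proves (a) for such $f$, and taking $\xi=1/(1+|t|)$ gives linear growth. The formula for the transform follows by Fourier inversion.

For $f\in\mathcal D_+(Z)$, set $\mathcal Jf=\lim_k\mathcal J(\zeta_kf)$. By the case of (a) already proved, the limit exists in $C^\infty_{\rm loc}(\mathbb R,X)$ and again satisfies (a). By continuity, $\Delta\mathcal Jf=f$. For $x\in\mathcal D_+(X)$ and every $k$,
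$$\mathcal J\Delta x-x=\mathcal J\Delta\big((1-\zeta_k)x\big)-(1-\zeta_k)x.$$
By (2.2) and (a), any fixed seminorm of the right-hand side is zero at any fixed time once $k$ is large. Thus $\mathcal J\Delta x=x$. ∎

### 5.2. Proof of the stability criterion

*Proof of Theorem 3.1.* Let $\mathcal B=\operatorname{Ker}\Delta$.

Assume the Kreiss condition. By (T3), every smooth signal on $\mathbb R_{\ge0}$ extends to a smooth function supported in $\mathbb R_{\ge-1}$. Lemma 5.1 therefore shows that $\Delta$ is solvable.

Let $x\in\mathcal B$, and let $\tilde x$ be such an extension. Then $f=\Delta\tilde x$ is zero on $\mathbb R_{\ge0}$, so $f\in\mathcal D(Z)$ and $\tilde x=\mathcal Jf$. Hence $x$ grows at most linearly, and
$$\hat x(s)=\Delta(s)^{-1}\hat f(s)-\int_{-1}^0e^{-st}\tilde x(t)\,dt.$$
By (5.1), $(\operatorname{Re}s)\hat x(s)$ is bounded on $\mathbb S$. Theorem 4.5 shows that every $x\in\mathcal B$ is bounded, and that it vanishes if every $\Delta(i\omega)$ is injective.

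Conversely, assume that $\Delta$ is solvable and that all elements of $\mathcal B$ are bounded. A vector $v\in\operatorname{Ker}\Delta(s)$ gives the trajectory $e_sv$. So $\Delta(s)$ is injective on $\mathbb C_{>0}$, and also on the imaginary axis if the system is stable.

Fix $s\in\mathbb C_{>0}$ and $z\in Z$, and let $x$ be any solution of $\Delta x=e_sz$. Then $y=sx-\dot x$ lies in $\mathcal B$, and (4.7) defines $R(s)y\in\mathcal B$. The function $x-R(s)y$ is annihilated by $s-\partial$. It thus equals $e_sv$ with
$$v=x(0)-\hat y(s),\qquad\Delta(s)v=z.$$
This proves that $\Delta(s)$ is bijective.

Given $p$, the Banach–Steinhaus theorem provides a seminorm $P$ on $\mathcal E(X)$ such that $\sup_tp(y(t))\le P(y)$ for all $y\in\mathcal B$. Therefore
$$(\operatorname{Re}s)\,p(v)\le(1+|s|)P_1(x),\qquad P_1(x):=p(x(0))+P(x)+P(\dot x).$$
The vector $v$ does not depend on the choice of $x$. By the open mapping theorem, $f\mapsto\inf\{P_1(x):\Delta x=f\}$ is a continuous seminorm on $\mathcal E(Z)$, so it is dominated by some $\|f\|_{q,N}$. Taking the infimum over $x$ gives
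$$(\operatorname{Re}s)\,p(\Delta(s)^{-1}z)\le(1+|s|)\|e_sz\|_{q,N}\le(1+|s|)^{N+1}e^{N\operatorname{Re}s}q(z).$$
This is the Kreiss condition. ∎

The discrete-time Kreiss theorem is a special case.

**Corollary 5.2.** *A continuous operator $T$ on a nuclear Fréchet space has equicontinuous powers if and only if $z-T$ is invertible for $|z|>1$ and the family $\{(|z|-1)(z-T)^{-1}:|z|>1\}$ is equicontinuous.*

*Proof.* Necessity follows from the Neumann series. For sufficiency, the operator $\Delta=\sigma_1-T$ has symbol $e^s-T$ and satisfies the Kreiss condition. For $\varphi\in C_c^\infty((0,1))$, the function $\sum_{k\ge0}\varphi(t-k)T^kv$ lies in $\operatorname{Ker}\Delta$ and is therefore bounded. Now apply Banach–Steinhaus. ∎

### 5.3. Proof of the input-resilience criterion

*Proof of Theorem 3.2.* Both conditions imply stability, so we may assume the Kreiss condition. Let $\mathcal G=\mathcal J\Theta$. This map commutes with translations and with $\partial$. By (2.2) and Lemma 5.1(a), for every seminorm $p$ on $X$ there is $N_p$ such that
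$$u=0\text{ on }\mathbb R_{\le c}\quad\Longrightarrow\quad p(\mathcal Gu(t))=0\text{ for }t\le c-N_p. \tag{5.3}$$

Assume that $G$ is tempered, and fix $p$. Let $\mathcal U$ be the space of smooth $U$-valued functions supported in $[-2,0]$. It is nuclear by (N2). For $u\in\mathcal U$, the restriction of $\mathcal Gu$ to $\mathbb R_{\ge0}$ lies in $\operatorname{Ker}\Delta$. The two-sided transform of $\partial^k\mathcal Gu$ is $s^kG(s)\hat u(s)$, which is bounded on $\mathbb S$. By (5.3), the one-sided transform is bounded there too.

Theorem 4.5(c), with $P=\|\cdot\|_{p,2}$, now shows that
$$u\mapsto\big(\sigma_n\mathcal Gu|_{[0,1]}\big)_{n\in\mathbb Z}$$
maps $\mathcal U$ into the Banach space $\ell^1(\mathbb Z,C([0,1],X_p))$. Each component is continuous by (5.2), so the map is continuous by the closed graph theorem. By (N4), there are a seminorm $Q$ on $\mathcal U$ and a summable sequence $(\gamma_n)$ such that
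$$\sup_{n\le t\le n+1}p(\mathcal Gu(t))\le\gamma_nQ(u)\qquad\forall u\in\mathcal U,\ n\in\mathbb Z. \tag{5.4}$$

Let $(u,x)$ solve (2.1), with $u$ smoothly vanishing. Extend $u$ to a smooth function supported in $\mathbb R_{\ge-1}$. A partition of unity by integer translates gives $u=\sum_k\sigma_{-k}u_k$, where $u_k\in\mathcal U$ and $u_k\to0$ as $|k|\to\infty$. By (5.3) and (5.4),
$$\sup_{n\le t\le n+1}p(\mathcal Gu(t))\le\sum_k\gamma_{n-k}Q(u_k)\longrightarrow0\qquad(n\to\infty).$$
The difference $x-\mathcal Gu$ lies in $\operatorname{Ker}\Delta$, so it vanishes. Thus $x$ vanishes. The same argument applies to $(\partial^ku,\partial^kx)$.

Conversely, assume that the relation is smoothly VIVO. The solutions $(u,x)$ with smoothly vanishing $u$ form a Fréchet space under the seminorms $P(x)$ and $\sup_tq(\partial^ku(t))$. By Banach–Steinhaus, for every $p$ there are $P,q,N$ such that all these solutions satisfy
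$$\sup_{t\ge0}p(x(t))\le P(x)+\max_{k\le N}\,\sup_{t\ge0}q(\partial^ku(t)). \tag{5.5}$$
For $s\in\mathbb C_{>0}$ and $v\in U$, set
$$u=\zeta_{N_p}e_sv,\qquad x=e_sG(s)v-\mathcal G\big((1-\zeta_{N_p})e_sv\big).$$
Then $\Delta x=\Theta u$ on $\mathbb R$, and $p(x(0))=p(G(s)v)$ by (5.3). Apply (5.5) to the restriction of $(\sigma_{-T}u,\sigma_{-T}x)$ to $\mathbb R_{\ge0}$. As $T\to\infty$ we have $P(\sigma_{-T}x)\to0$, which leaves
$$p(G(s)v)\lesssim(1+|s|)^Ne^{(N_p+1)\operatorname{Re}s}q(v)$$
uniformly in $s$ and $v$. Hence $G$ is tempered. ∎

## 6. Second-order hyperbolic equations

Let $\Omega$ be a compact connected Riemannian manifold without boundary, and let $a\in C^\infty(\Omega)$ be nonnegative. For $\kappa\in\mathbb R$ and $\tau\ge0$, consider the $C^\infty(\Omega)$-relation defined by
$$\partial_t^2x-\nabla^2x+x=a\big(\partial_tu(t)+\kappa u(t-\tau)\big),\qquad t\ge\tau. \tag{6.1}$$
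The coupling has infinite rank unless $a=0$, and no geometric condition is imposed on the support of $a$. Set
$$k(s)=s+\kappa e^{-s\tau},\qquad D_\lambda(s)=s^2+1-\nabla^2-\lambda k(s)a.$$
The symbols are $\Delta_\lambda(s)=e^{s\tau}D_\lambda(s)$ and $\Theta(s)=e^{s\tau}k(s)a$.

**Theorem 6.1.** *Suppose that $L\mathbf 1_n=0$ and that every eigenvalue of $\tilde L$ has negative real part. The network of systems (6.1) synchronizes in $C^\infty(\Omega)$ if and only if $D_\lambda(s)$ is injective for all $\lambda\in\operatorname{Spec}(\tilde L)$ and $s\in\mathbb C_{\ge0}$.*

The hypothesis on $L$ holds for diffusive coupling with nonnegative weights over any directed graph with a spanning tree.

*Proof.* A nonzero kernel gives a non-vanishing exponential trajectory of the reduced network. It lifts to the full network as in Theorem 3.4, because the inhomogeneous Klein–Gordon equation is solvable. This proves necessity.

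For sufficiency, we verify $\mathrm K(\lambda,\nu)$ for every $\nu$. The operator $D_\lambda(s):H^2\to L^2$ is elliptic of index zero. It is therefore invertible on $\mathbb C_{\ge0}$, with locally bounded inverse, and it is bijective on $C^\infty(\Omega)$. Given $f\in C^\infty(\Omega)$ and $\xi=\operatorname{Re}s>0$, define
$$v_0=D_\lambda(s)^{-1}f,\qquad v_{j+1}=D_\lambda(s)^{-1}k(s)av_j.$$
Then $G_\lambda(s)^j\Delta_\lambda(s)^{-1}f=e^{-s\tau}v_j$.

Let $c=-\operatorname{Re}\lambda/2$. For large $|s|$ we have $|k(s)|\le2|s|$ and $\operatorname{Re}(-\lambda k(s)\bar s)\ge c|s|^2$. With $L^2$ norms, integration by parts gives
$$\operatorname{Re}\langle D_\lambda(s)v,sv\rangle\ge|s|^2E(v),\qquad E(v):=\xi\|v\|^2+c\|\sqrt a\,v\|^2.$$
If $D_\lambda(s)v=f_1+\sqrt a\,f_2$, the Cauchy–Schwarz inequality then yields
$$|s|^2E(v)\le\xi^{-1}\|f_1\|^2+c^{-1}\|f_2\|^2.$$
Hence $E(v_0)\le\xi^{-1}\|f\|^2$ and $E(v_{j+1})\le4c^{-2}E(v_j)$. For each $j$, it follows that $\xi\|v_j\|\lesssim\|f\|$ for large $|s|$. The same bound holds for bounded $s$, by local boundedness of the inverse.

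Finally, solve the defining equation of $v_j$ for $(1-\nabla^2)v_j$. Induction on $l$ gives
$$\xi\|v_j\|_{H^{2l}}\lesssim(1+|s|)^{2l}\|f\|_{H^{2l}}.$$
The required families are thus tempered, and Theorem 3.4 applies. ∎

If $a\ne0$ and $\kappa=0$, injectivity follows from the energy identity and unique continuation. For fixed $L$ it persists for small $|\kappa|$, since the same argument excludes roots of large modulus. The next example shows that these networks can lie outside the scope of [1].

**Example 6.2.** Let $\Omega$ be the unit sphere with coordinates $(r_1,r_2,r_3)$, and let $a$ vanish near the equator. Let $\lambda$, with $\operatorname{Re}\lambda<0$, satisfy the injectivity condition. Choose a smooth $\beta$ that equals one on the support of $a$ and vanishes near the equator.

For $v_l=(r_1+ir_2)^l$ and $s_l=i\sqrt{l(l+1)+1}$, we have $(s_l^2+1-\nabla^2)v_l=0$. Therefore
$$G_\lambda(s_l)(-\lambda\beta v_l)=v_l.$$
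Here $\sup|v_l|=1$, whereas $\beta v_l$ tends to zero exponentially in every $C^k$ norm. Since $G_\lambda$ is continuous up to the imaginary axis, it is not tempered. By Theorem 3.2, the stable relation $\operatorname{Close}(\mathcal P,\lambda)$ is not input-resilient.

## 7. Delay differential equations

Let $X=Z=\mathbb C^m$, and let $\Delta=\sum_{j,k}A_{jk}\sigma_{t_j}\partial^k$ be a finite sum with $\det\Delta(s)\not\equiv0$. This covers retarded, neutral and advanced equations with arbitrary delays.

Such an operator is solvable. Indeed, the scalar operator $\det\Delta$ is the sum of a nonzero term $p(\partial)\sigma_T$ and terms with smaller advances. It is inverted on functions with support bounded below by the method of steps, and multiplication by the adjugate then solves $\Delta x=f$. Theorem 3.1 gives the following.

**Corollary 7.1.** *For such an operator, all smooth solutions of $\Delta x=0$ vanish if and only if $\det\Delta(s)\ne0$ on $\mathbb C_{\ge0}$ and, for some $N$,*
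$$\|\Delta(s)^{-1}\|\lesssim\frac{(1+|s|)^Ne^{N\operatorname{Re}s}}{\operatorname{Re}s}\qquad\text{uniformly in }s\in\mathbb C_{>0}.$$

### 7.1. A synchronization example

We show that the conditions with $j\ge1$ in Definition 3.3 are not redundant. Let $\theta>1$ be irrational, and consider three copies of
$$x(t)=\tfrac12\big(u(t-\theta)-u(t-1)\big).$$
Set $u_1=0$ and $u_2=x_1-x_2$. The *star* has $u_3=x_1-x_3$, and the *path* has $u_3=x_2-x_3$. Both coupling matrices have eigenvalues $0,-1,-1$. For the star $\tilde L=-\mathrm{id}$, while for the path $\tilde L$ is a single Jordan block.

**Proposition 7.2.** *The star synchronizes. The path synchronizes if and only if there are $c,N>0$ such that*
$$\operatorname{dist}(k\theta,\mathbb Z+\tfrac12)\ge ck^{-N}\qquad\text{for all integers }k\ge1. \tag{7.1}$$

*Proof.* Let $g(s)=\frac12(e^{-\theta s}-e^{-s})$, so that $\Delta_{-1}(s)=e^{\theta s}(1+g(s))$. For $s=\xi+i\omega$ with $\xi\ge0$, we have $|1+g(s)|\ge1-e^{-\xi}$ and $|g'(s)|\le\theta$. Moreover,
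$$\delta(\omega)\le|1+g(i\omega)|\le\sqrt{2\delta(\omega)},\qquad\delta(\omega):=\sin^2(\omega/2)+\cos^2(\theta\omega/2).$$
Since $\theta$ is irrational, $\delta>0$. Hence $\mathrm K(-1,1)$ holds and the star synchronizes.

Condition $\mathrm K(-1,2)$ requires in addition that $\xi g/(1+g)^2$ be tempered. The bounds above give $|1+g(s)|\gtrsim\delta(\omega)$, so this holds if $1/\delta$ grows at most polynomially. Conversely, at $\xi=\sqrt{\delta(\omega)}$ the expression has modulus $\gtrsim\delta(\omega)^{-1/2}$ whenever $\delta(\omega)$ is small. Thus the path synchronizes exactly when $1/\delta$ grows at most polynomially.

Finally, $\delta(2\pi k)=\cos^2(\pi k\theta)$, and $\delta(\omega)\gtrsim\delta(2\pi k)$ for $|\omega-2\pi k|\le\pi$. Polynomial growth of $1/\delta$ is therefore equivalent to (7.1). ∎

For instance, the path synchronizes when $\theta=\sqrt2$ and does not when $\theta=1+\sum_{j\ge1}2^{-j!}$.

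## 8. Conclusion

For solvable equations on nuclear spaces, pointwise estimates on the symbol, together with the absence of undamped modes, characterize stability, the smooth VIVO property and synchronization. All three characterizations follow from an inequality in which a trace norm plays the role of the dimension. The results concern smooth trajectories and the whole unknown $x$. Synchronization of a partial output, and the optimal power of $K$ in (1.1), are not settled here.

## 9. Appendix

### 9.1. Nuclear spaces

The following facts can be found in [22, Chapters 44, 50, 51] and [23, Chapter 28].

**(N1)** A Fréchet space $E$ is nuclear if and only if every seminorm is dominated by a Hilbertian seminorm $q$ for which there is a Hilbertian seminorm $r\ge q$ with $E_r\to E_q$ of trace class.

**(N2)** Finite-dimensional spaces are nuclear, and so is $C^\infty(\Omega)$ for a compact manifold $\Omega$ with or without boundary. Closed subspaces and finite products of nuclear spaces are nuclear. If $X$ is nuclear, so is $\mathcal E(X)=\mathcal E(\mathbb C)\,\hat\otimes\,X$.

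**(N3)** Bounded subsets of a nuclear Fréchet space are relatively compact.

**(N4)** A continuous linear map from a nuclear space to a Banach space has the form $x\mapsto\sum_k\phi_k(x)y_k$, with $\{\phi_k\}$ equicontinuous and $\sum_k\|y_k\|<\infty$.

### 9.2. Technical lemmas

**(T1)** [19, Chapter 1] For a compact operator between Hilbert spaces, $\|\wedge^kS\|=s_1(S)\cdots s_k(S)$. If two nonincreasing nonnegative sequences satisfy $\prod_{l\le k}\alpha_l\le\prod_{l\le k}\beta_l$ for every $k$, then $\sum_{l\le k}\alpha_l\le\sum_{l\le k}\beta_l$ for every $k$.

**(T2)** [14, Sections 4.5–4.7] A bounded uniformly continuous function on $\mathbb R_{\ge0}$ whose translates are relatively compact in the supremum norm is the sum of an almost periodic function and a vanishing function. An almost periodic function whose Fourier–Bohr coefficients are all zero is zero.

**(T3)** (Borel's lemma) Every sequence $(v_j)$ in a Fréchet space is the sequence of derivatives at zero of a smooth function supported in $[-1,1]$. One takes $\sum_jv_j\frac{t^j}{j!}\varphi(t/b_j)$, where $\varphi$ is a bump function on $[-1,1]$ equal to one near zero. The numbers $0<b_j\le\frac12$ are chosen so that $b_jp_j(v_j)\le1$, for an increasing fundamental sequence of seminorms $p_j$.
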